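# Exact Feedback Error Exponents of Recoverable Channels With States and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari, Anastasopoulos and Pradhan gave an upper bound on the error exponent of variable-length feedback codes over finite-alphabet channels whose hidden state follows an arbitrary, input-dependent process. This paper gives an information-spectrum upper bound for the same model and proves that it is exact for *recoverable* channels. These are the channels on which block codes have a positive exponent at some positive rate, uniformly over the past. No Markov property, stationarity or ergodicity is required. For recoverable channels with stationary, input-independent states, the exponent below the capacity $C$ is $C-R+\psi(1-R/C)$, where $\psi$ is nondecreasing and $\psi(\beta)/\beta$ is nonincreasing. Conversely, every finite positive $\psi$ with these two properties occurs for a binary-input channel with mixing states. Hence no bound that is convex in the rate, as the earlier one is, stays within a constant factor of the exponent on all ergodic channels.

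## I. Introduction

Feedback and variable-length codes (VLCs) make communication over a discrete memoryless channel (DMC) much more reliable, although they leave its capacity $C$ unchanged. Burnashev [1] showed that the best error exponent at an average rate $R<C$ is
$$E(R)=C_1(1-R/C),\tag{1}$$
where $C_1$ is the largest relative entropy between two rows of the channel. Yamamoto and Itoh [2] attained (1) with a data phase followed by a confirmation phase.

Less is known when the channel has memory. Como, Yüksel and Tatikonda [3] proved a formula of the form (1) for ergodic Markov channels whose state is seen at both ends. Anastasopoulos and Wu [4] gave bounds for unifilar channels. Heidari, Anastasopoulos and Pradhan [5] allowed a hidden state with arbitrary dynamics. Their main theorem is an upper bound
$$E(R)\le\sup D\,(1-R/I),\tag{2}$$
where $I$ is a directed information rate, $D$ is a directed divergence rate, and the supremum is over input laws and stopping times. They give no matching codes.

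This paper has two main results for that model. The first is a formula for $E(R)$ that is an upper bound for every channel and an equality for every recoverable one (Theorem 2). Like the general formulas for capacity, it is multi-letter and is not an algorithm.

The second result determines what replaces the line (1) for recoverable channels with stationary, input-independent states, ergodic or not. For these channels,
$$E(R)=C-R+\psi(1-R/C),\qquad 0<R<C,\tag{3}$$
with $\psi$ nondecreasing and $\psi(\beta)/\beta$ nonincreasing (Theorem 3). Every finite positive $\psi$ of this kind occurs exactly (Theorem 4). So the line $E(0^+)(1-R/C)$ is a *lower* bound for these channels, and a bound of the form (2) can be off by an arbitrarily large factor. We also solve a two-state Markov channel whose exponent is a broken line.

Several ideas used here come from earlier work. Theorem 2 is modeled on the capacity formulas of Verdú and Han [6] and Tatikonda and Mitter [7]. Its codes combine the two phases of [2], threshold decoding [8], and Forney's comparison of a message with all its rivals [9] (see also [10]). The proof of Theorem 3 uses Kim's coding theorem [11] and the stopping time of Berlin et al. [12]. It also reserves one message as a denial, a device from [13], [14]. Variable-length capacities of nonergodic channels without feedback were studied by Verdú and Shamai [15]. Departures from (1) were already known under cost constraints [16] and for unknown DMCs [17], [18].

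## II. Problem Formulation and Definitions

Logarithms are natural, and intervals of time are sets of integers.

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite. At time $t$ the state is drawn from $P_t(s_t|s^{t-1},x^{t-1})$ and the output from $Q(y_t|x_t,s_t)$. Both terminals know these laws, but neither sees the state. The outputs are fed back with unit delay. Summing over the states gives the causal kernel
$$V(y^t\|x^t)=\sum_{s^t}\prod_{r=1}^tP_r(s_r|s^{r-1},x^{r-1})\,Q(y_r|x_r,s_r).$$
The channel is *positive* if $Q>0$ everywhere. It is *stationary* if the states form a stationary process whose law does not depend on the inputs. In that case $Y_t$ is a function of $(X_t,S_t,\xi_t)$, where the $\xi_t$ are finite-valued, i.i.d. and independent of the states.

**Definition 1.** A VLC consists of a message $W$ uniform on $\{1,\dots,M\}$, encoders $X_t=e_t(W,Y^{t-1})$ for all $t\ge1$, a stopping time $T\ge1$ of the outputs with finite mean, and a decision based on $Y^T$. Its average error probability is $P_e$.

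**Definition 2.** A pair $(R,E)$ of positive numbers is *achievable* if some sequence of VLCs has $M\to\infty$ and
$$\liminf\frac{\log M}{\mathbb E[T]}\ge R,\qquad \liminf\frac{-\log P_e}{\mathbb E[T]}\ge E.$$
The exponent $E(R)$ is the supremum of such $E$, or $0$ if there is none. The capacity $C_{\rm VLC}$ is the supremum of the rates attainable with $M\to\infty$ and $P_e\to0$.

For a code we write $n=\mathbb E[T]$. Fano's inequality gives $(1-P_e)\log M\le n\log|\mathcal Y|+\log2$. A sequence achieving $(R,E)$ therefore has $n\to\infty$, $P_e\to0$ and $\log M=O(n)$.

In [5], $T$ must also be bounded by a fixed power of $\log M$. Our converses do not use such a deadline and our codes meet it, so the results hold under either convention.

**Definition 3.** The channel is *recoverable* if there is a constant $\kappa$ with the following property. For all integers $t\ge0$ and $k\ge1$, some block code with at least $e^k$ messages and length at most $\kappa k$, started at time $t+1$, has maximal error probability at most $e^{-k}$, whatever feedback strategy produced the first $t$ inputs.

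The following channels are recoverable:

- Stationary channels on which block codes of some positive rate have exponentially small error at all large lengths.
- Finite-state channels with positive lower capacity [19, Theorem 5.9.2].
- Channels with arbitrary state dynamics and two inputs $x_0,x_1$ for which $\{Q(\cdot|x_0,s)\}_s$ and $\{Q(\cdot|x_1,s)\}_s$ have disjoint convex hulls. Here one uses a low-rate binary code of linear distance and applies Azuma's inequality to a separating linear functional.

## III. Main Results

We begin with the capacity of stationary channels. For an ergodic state law $\theta$, Kim [11, Theorem 1] proved that the fixed-length feedback capacity is
$$C_\theta=\lim_{N\to\infty}\frac1N\max I(X^N\to Y^N),\qquad I(X^N\to Y^N)=\sum_{t=1}^N I(X^t;Y_t|Y^{t-1}).\tag{4}$$
The maximum is over causal input laws. At any rate below $C_\theta$, the best error probability tends to zero as the length grows. Let $\Theta$ be the ergodic component of the state process, and put
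$$C=1/\mathbb E[1/C_\Theta].$$

**Theorem 1.** *A stationary channel has $C_{\rm VLC}\le C$, with equality if it is recoverable.*

The inequality is proved in Appendix A. Equality then follows from Theorem 3.

### A. The Exact Error Exponent

Now let the state dynamics be arbitrary. A *two-phase law* consists of:

- a causal input law $P(x^t\|y^{t-1})=\prod_{r\le t}P(x_r|x^{r-1},y^{r-1})$;
- stopping rules $\tau\le T$ for the input–output sequence;
- *denial kernels* $P'(x'_t|x'^{t-1},x^t,y^{t-1})$.

Let $(X,Y)$ have the joint law $P\cdot V$, with output marginal $P_Y$. Define
$$\Lambda=\sum_{x'^T:\,x'^\tau\ne X^\tau}P(x'^\tau\|Y^{\tau-1})\Big[\prod_{t=\tau+1}^TP'(x'_t|x'^{t-1},X^t,Y^{t-1})\Big]V(Y^T\|x'^T),$$
$$i=\log\frac{V(Y^\tau\|X^\tau)}{P_Y(Y^\tau)},\qquad j=\log\frac{V(Y^T\|X^T)}{\Lambda}.$$
A ratio with zero numerator counts as zero. The quantity $\Lambda$ is the likelihood of the outputs under a rival transmitter that follows $P$ until time $\tau$ and then denies $X$.

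For constant $\tau$, the mean of $i$ is $I(X^\tau\to Y^\tau)$. The difference $j-i$ is a log-likelihood ratio of confirmation against denial. These two quantities take the places of the directed information and divergence in (2).

Consider a sequence of two-phase laws indexed by numbers $n\to\infty$, with $\mathbb E[T]\le n$. Let $\underline I$ be the supremum of the $a$ for which $\mathbb P\{i\ge na\}\to1$. Define $\underline J$ from $j$ in the same way.

**Theorem 2.** *For every channel and every $R>0$,*
$$E(R)\le\sup\{(\underline J-R)^+:\ \underline I\ge R\},\tag{5}$$
*where the supremum is over all such sequences and $\sup\emptyset=0$. If the channel is recoverable, then equality holds.*

On recoverable channels, (5) is therefore the best possible upper bound. On other channels we claim only the inequality, and we do not compare it with (2).

### B. The Shape of the Error Exponent

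Call $\psi:(0,1)\to[0,\infty]$ *quasi-concave* if $\psi(\beta)$ is nondecreasing and $\psi(\beta)/\beta$ is nonincreasing. Such a function is identically $0$, identically $\infty$, or finite, positive and continuous. It need not be concave.

**Theorem 3.** *Let the channel be stationary and recoverable. Then $C>0$, $E(R)=0$ for $R>C$, and (3) holds with a quasi-concave $\psi$. If the channel is also positive, then for $0<R<C$,*
$$E(R)\le D_{\max}(1-R/C),\qquad D_{\max}=\max_{x,s,x',s'}D\big(Q(\cdot|x,s)\,\|\,Q(\cdot|x',s')\big),\tag{6}$$
*so that $\psi(\beta)/\beta$ is bounded.*

**Theorem 4.** *Let $\psi$ be finite, positive and quasi-concave. There is a recoverable stationary channel with two inputs, four outputs and a mixing four-valued state process for which (3) holds, $C$ being the capacity of that channel. If $\psi(\beta)/\beta$ is bounded, the channel can be chosen positive.*

A noiseless channel has $\psi\equiv\infty$. Theorems 3 and 4 thus identify exactly the nonzero functions $\psi$ that arise from recoverable stationary channels, both with and without positivity. We do not decide whether $\psi\equiv0$ occurs.

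The right side of (2) is a supremum of affine functions of $R$, so it is convex. The next result therefore applies to it.

**Corollary 1.** *For every $A>1$ there is a positive, recoverable, stationary ergodic channel for which no convex function $\Phi$ satisfies $E\le\Phi\le AE$ on $(0,C)$.*

*Proof.* Apply Theorem 4 with $\psi(\beta)=\min\{1,2A\beta\}$. Such a $\Phi$ would be at most $A(C+1)$ and would tend to $0$ at $C$. Since $C\le\log2$, convexity gives $\Phi(R)\le2A(1-R/C)$. But $E(R)=(C+2A)(1-R/C)$ near $C$. ∎

The straight line can fail even for a two-state Markov chain with a transient state. The proof is in Appendix C.

**Proposition 1.** *Let $\alpha>0$ and $0<p<1/2$. Suppose a binary channel starts in a state in which its output is a fair coin. At each step it stays there with probability $e^{-\alpha}$, and otherwise it becomes a binary symmetric channel (BSC) with crossover probability $p$ forever. With $C$ and $C_1$ the constants of that BSC,*
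$$E(R)=\min\{C_1(1-R/C),\ \alpha+C-R\},\qquad0<R<C.$$

## IV. Proof of Theorem 2

Recoverability enters through the following lemma, which removes rare erasures.

**Lemma 1.** *Let the channel be recoverable, and let $R,E\in(0,\infty)$. Consider schemes with common randomness whose decoders may erase or fail to stop. Suppose that, along a sequence $n\to\infty$:*

1. *$nR-o(n)\le\log M=O(n)$;*
2. *a wrong message is output with probability at most $e^{-nE+o(n)}$;*
3. *on an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$, a message is output at a time $T$ with $\mathbb E[T1_{\mathcal G}]\le n+o(n)$.*

*Then $(R,E)$ is achievable by deterministic VLCs with $T\le(\log M)^3$.*

*Proof.* Choose $\Gamma\to\infty$ with $\Gamma\le n$ and $\Gamma\,\mathbb P(\mathcal G^c)\to0$. Force an erasure at time $\lceil\Gamma n\rceil$ if the decoder has not stopped. The erasure probability is then at most $\mathbb P(\mathcal G^c)+(1+o(1))/\Gamma=o(1)$. The mean time to a decision or an erasure is at most $n+o(n)$.

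After an erasure, resend the message with the code of Definition 3 for $k=\lceil\log M+nE\rceil$. This adds $o(n)$ to the mean length. By a union bound over the starting time, it adds at most $\lceil\Gamma n\rceil e^{-nE}$ to the error probability. The total length is always $O(n^2)$.

With probability at least $1-1/n$, the common randomness selects a code whose error probability is at most $n$ times the average. One of these codes has mean length at most $(n+o(n))/(1-1/n)$. ∎

### A. The Upper Bound

Take codes achieving $(R,E)$. Let $P(x^t\|y^{t-1})$ be the fraction of messages whose encoders produce $x^t$ along $y^{t-1}$. Let $\tau=T$, so that no denial kernel is needed. If $\pi$ is the posterior of the message at time $T$, then
$$i=\log M+\log\pi(W),\qquad \Lambda\le P_Y(Y^T)\,(1-\pi(W)).$$
Also $\mathbb E[\pi(W)]=\mathbb E\sum_w\pi(w)^2\ge(1-P_e)^2$. By Markov's inequality, $1-\pi(W)\le nP_e$ with probability at least $1-2/n$. On that event, for large $n$,
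$$i\ge\log(M/2),\qquad j\ge\log M-\log(2nP_e).$$
Hence $\underline I\ge R$ and $\underline J\ge R+E$.

### B. The Matching Codes

Take two-phase laws with $\underline I\ge R$, and let $0<E<\underline J-R$. Choose $M$ with $\log M=nR-o(n)$ such that
$$\mathbb P\{i\ge\log(nM),\ j\ge\log M+nE\}\to1.\tag{7}$$
For each message $w$, draw an independent code tree from $P$. Along any fixed output sequence, its path $X^t(w)$ has the law $P(\cdot\|y^{t-1})$.

The transmitter starts by following the tree of $W$. Say that $w$ *fires* at time $t$ if the pair $(X(w),Y)$ has $\tau=t$ and $i\ge\log(nM)$. At the first firing time the decoder erases if several messages fire. Otherwise the message that fired becomes the candidate $\hat w$, which the transmitter also knows.

If $\hat w=W$, the transmitter stays on its tree. If not, it draws its inputs from $P'$, given its own past inputs, the path of $\hat w$ and the outputs. The decoder waits until the rule $T$ stops on $(X(\hat w),Y)$. It outputs $\hat w$ if this pair has $j\ge\log M+nE$, and it erases otherwise.

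By symmetry assume $W=1$.

*Length.* Consider the transmission in which the tree of message 1 is followed forever. The pair $(X(1),Y)$ has the law $P\cdot V$, and $(X(2),Y)$ has the law $P\cdot P_Y$. The firing pairs $(x^t,y^t)$ form a prefix-free set on which $P_Y\le V/(nM)$. So message 2 ever fires with probability at most $1/(nM)$.

Let $\mathcal G$ be the event that message 1 satisfies both inequalities in (7) and no other message ever fires. Then $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ the actual scheme coincides with this transmission and outputs 1 at time $T$, and $\mathbb E[T1_{\mathcal G}]\le n$.

*Errors.* If the candidate is 2, then the paths of messages 1 and 2 differ by time $\tau$, since otherwise both would fire. Fix a pair $(x^t,y^t)$ at which the decoder stops and accepts. The probability that 2 is the candidate, with path $x^t$ and outputs $y^t$, is at most
$$P(x^t\|y^{t-1})\,\Lambda(x^t,y^t)\le M^{-1}e^{-nE}\,P(x^t\|y^{t-1})\,V(y^t\|x^t).$$
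These pairs are also prefix-free. Summing over them and over the wrong candidates gives at most $e^{-nE}$. Lemma 1 completes the proof. ∎

## V. Proof of Theorem 3

The main step puts extra data, sent at capacity, in front of a given code without harming its error probability. The extra data is carried by the following scheme, constructed in Appendix B.

**Lemma 2.** *Let the channel be stationary with $C>0$, and let $\epsilon>0$. There are disjoint events $A_1,\dots,A_L$ determined by $\Theta$, and positive numbers $a_1,\dots,a_L$, with*
$$\sum_\nu\mathbb P(A_\nu)\ge1-\epsilon,\qquad\sum_\nu\mathbb P(A_\nu)a_\nu\le(1+\epsilon)/C,$$
*for which the following holds. For all large $k$, there is a scheme with common randomness and $\lceil e^k\rceil$ messages that always stops at one of the times $\lceil a_\nu k\rceil$. Given any $A_\nu$ of positive probability, it stops at $\lceil a_\nu k\rceil$ and decodes correctly with probability tending to one.*

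By Definition 3, the pair $(1/\kappa,1/\kappa)$ is achievable. The inequality in Theorem 1 then gives $C\ge1/\kappa$. It also gives $E(R)=0$ for $R>C$.

### A. Adding Data at Capacity

We show that, for $0<R<C$ and $0<\lambda<1$,
$$E(\lambda R+(1-\lambda)C)\ge\lambda E(R).\tag{8}$$
Take codes achieving $(R,E)$. In each, reserve a message $w_0$ whose conditional error probability is at most $P_e$. The other messages have average error probability at most $2P_e$ and mean length at most $n+o(n)$.

The new message is a pair $(W_1,W_2)$ with $W_2\ne w_0$. First send $W_1$ by Lemma 2, with $k=nC(1-\lambda)/\lambda$. Then run the given code. It carries $W_2$ if $W_1$ was decoded correctly, and $w_0$ otherwise. The receiver erases if it decodes $w_0$.

A wrong output requires an error of the second code. That code has $L$ possible starting times, so by stationarity a wrong output has probability at most $3LP_e$.

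Let $\mathcal G$ be the event that some $A_\nu$ occurs, the first stage ends at $\lceil a_\nu k\rceil$, and both stages decode correctly. Then $\mathbb P(\mathcal G)\ge1-\epsilon-o(1)$. The channel remains stationary given $A_\nu$. So the conditional mean length of the second code is the same at every deterministic starting time. The total time therefore satisfies
$$\mathbb E[T_{\rm total}1_{\mathcal G}]\le(1+\epsilon)k/C+n+o(n)\le(1+\epsilon)n/\lambda+o(n).$$
The logarithm of the number of messages is at least $(n/\lambda)(\lambda R+(1-\lambda)C)-o(n)$. Let $\epsilon\to0$ slowly enough with $n$, and apply Lemma 1 with $n/\lambda$ in place of $n$. This proves (8).

### B. The Two Monotonicity Properties

Since $E(R)>0$ for small $R$, (8) gives $E(R)>0$ on all of $(0,C)$. On that interval Theorem 2 reads
$$E(R)+R=\sup\{\underline J:\underline I\ge R\}.$$
The right side is nonincreasing in $R$. Comparing with rates that approach $C$ gives $E(R)+R\ge C$.

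So $\psi(\beta)=E(C(1-\beta))-C\beta$ is nonnegative and nondecreasing. Inequality (8) says that $\psi(\lambda\beta)\ge\lambda\psi(\beta)$. Hence $\psi$ is quasi-concave.

### C. Positive Channels

This step adapts [12]. Let $q=\min Q>0$, and take codes achieving $(R,E)$. Let $\pi_t$ be the message posterior and $\delta_t=1-\max_w\pi_t(w)$. Since $\pi_{t+1}(w)\ge q\pi_t(w)$, we have $\delta_{t+1}\ge q\delta_t$.

Let $T_1$ be the smaller of $T$ and the first time at which $\delta_t\le1/n$. Then $\delta_{T_1}\ge q/n$ and $\mathbb E[\delta_{T_1}]\le1/n+P_e$. Choosing the most likely message $\hat w$ at time $T_1$ thus gives codes with vanishing error. By the inequality in Theorem 1,
$$\mathbb E[T_1]\ge(1-o(1))(\log M)/C.$$

For $t\ge T_1$ let $u_t=1-\pi_t(\hat w)$, a bounded martingale. We have
$$\frac{u_t}{u_{t+1}}=\frac{\mathbb P(Y_{t+1}|Y^t)}{\mathbb P(Y_{t+1}|Y^t,W\ne\hat w)}.$$
Both laws on the right are mixtures of rows of $Q$. So the increments of $-\log u_t$ are bounded, and by convexity their conditional means are at most $D_{\max}$. Optional stopping gives
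$$\mathbb E[-\log u_T]\le\log(n/q)+D_{\max}\,\mathbb E[T-T_1].$$
Also $\mathbb E[u_T]=\mathbb E[\delta_{T_1}]\to0$ and $\mathbb E[\delta_T]\le P_e$. With probability tending to one, therefore, $u_T<1/2$ and $u_T=\delta_T\le nP_e$. The left side above is thus at least $(1-o(1))\log(1/(nP_e))$. Dividing by $n$ proves (6). ∎

## VI. Proof of Theorem 4

The channel has rare outages, each announced in advance by a word in a stream of flags. An announcement made before time 1 cannot be seen by the receiver. We choose the word lengths so that an unseen outage covering the last $\beta n$ of $n$ slots has probability about $e^{-n\psi(\beta)}$.

### A. The Channel

Put $\alpha=\psi(1):=\psi(1^-)$ and $d(\beta)=\psi(\beta)/\beta\ge\alpha$. For integers $1\le b\le\ell$, let
$$K(\ell,b)=\ell\,\psi(b/\ell)=b\,d(b/\ell).$$
By quasi-concavity, $K$ is nondecreasing in each argument, and
$$\alpha b\le K(\ell,b)\le\alpha\ell,\qquad K(\ell+u,b)\le K(\ell,b)+\alpha u\quad(u\ge0).\tag{9}$$
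Let $c=\alpha/40$. Fix an integer $L_0\ge2$ with $\sum_{1\le b\le\ell}b\,2^{-(\sqrt\ell+L_0)/2}\le c$, the sum being over all pairs $(\ell,b)$.

Take a prefix-free binary encoding of the pairs $(\ell,b)$ with lengths $O(\log(\ell+1))$, and insert a zero after every bit. Call the result the *label* of the pair. The word $\omega_{\ell,b}$ consists of $\lceil K(\ell,b)/\log2+\sqrt\ell\,\rceil+L_0$ ones, then a zero, then the label. Thus
$$2^{-|\omega_{\ell,b}|}\le e^{-K(\ell,b)}2^{-\sqrt\ell-L_0},\qquad|\omega_{\ell,b}|\log2=K(\ell,b)+O(\sqrt\ell).\tag{10}$$

Let $(F_t)_{t\in\mathbb Z}$ be i.i.d. fair bits. A *mark* $m=(u,\ell,b)$, with $u\in\mathbb Z$, *occurs* if the word $\omega_m=\omega_{\ell,b}$ appears in $F$ ending at position $u$. Its *outage* is the interval $O_m=(u+\ell-b,\,u+\ell]$. The mark is *old* if its word starts at a position $\le0$, and *new* otherwise.

Let $B_t=1$ if $t$ lies in the outage of an occurring mark, and $B_t=0$ otherwise. Note that $B_t$ depends only on the bits before time $t$. The state is $S_t=(F_t,B_t)$. It is a stationary function of an i.i.d. process, so it is mixing.

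The input is binary, and the output is
$$Y_t=(\tilde F_t,\ X_t\oplus Z_t).$$
Here $\tilde F_t$ is $F_t$ flipped with probability $\eta$. The noise $Z_t$ is Bernoulli$(\eta)$ if $B_t=0$ and fair if $B_t=1$. All these draws are independent given the states. We require $0\le2\eta^{1/10}\le e^{-c}$ and fix $\eta$ in Section VI-C. The channel is positive when $\eta>0$.

For a finite set $U$ of times, let $\mathcal C(U)$ be the family of finite sets of marks whose words occupy disjoint positions, whose outages each meet $U$, and whose outages together cover at least $|U|/10$ points of $U$.

**Lemma 3.**

*(a) The words of two distinct occurring marks occupy disjoint positions.*

*(b) $\sum_{\mathcal T\in\mathcal C(U)}\prod_{m\in\mathcal T}2^{-|\omega_m|/2}\le e^{-c|U|}$.*

*(c) $\mathbb P\{\sum_{t\in U}Z_t\ge|U|/5\}\le2e^{-c|U|}$.*

*(d) For every $\rho>0$, the sum of $2^{-\rho\sqrt\ell}$ over the old marks whose outages meet $[1,\infty)$ is finite.*

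*Proof.* (a) Every word begins with 11 and ends with 0, and it contains 11 only in its initial run. If one word starts inside another, it therefore starts in that run. The two runs then end together, so the labels start together. The labels are prefix-free, so the marks coincide.

(b) By (9) and (10), each product is at most $e^{-2c|U|}\prod_m2^{-(\sqrt\ell+L_0)/2}$. A given time lies in the outages of exactly $b$ marks with parameters $(\ell,b)$. By the choice of $L_0$, the weights $2^{-(\sqrt\ell+L_0)/2}$ of the marks meeting $U$ sum to at most $c|U|$. Their products over all finite sets thus sum to at most $e^{c|U|}$.

(c) By (a) and (b), outages cover at least a tenth of $U$ with probability at most $e^{-c|U|}$. If they cover less, the event requires at least $|U|/10$ ones outside the outages. This has probability at most $2^{|U|}\eta^{|U|/10}\le e^{-c|U|}$.

(d) There are at most $\ell+|\omega_{\ell,b}|=O(\ell)$ such marks for each pair $(\ell,b)$. ∎

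By (c), binary Gilbert–Varshamov codes of relative distance $2/5$ make the channel recoverable.

Let $\mu$ be the law of the ergodic process $(\tilde F,Z)$, and let $H$ be its entropy rate. For every input law,
$$I(X^N\to Y^N)=H(Y^N)-H(\tilde F^N,Z^N).$$
Fair inputs make $Y^N$ uniform, so $C=\log4-H$. By the Shannon–McMillan theorem,
$$-t^{-1}\log\mu(\tilde F^t,Z^t)\to H\quad\text{in probability}.\tag{11}$$
Fix $0<R<C$ and put $r=R/C$.

### B. The Upper Bound

Take codes achieving $(R,E)$, so that $k=\log M\ge nR-o(n)$. Fix $\epsilon\in(0,1)$ and set
$$N=\lceil(1+\epsilon)n\rceil,\qquad v=\lfloor(1-\epsilon)rn\rfloor,\qquad t_0=\lceil\sqrt n\rceil.$$
Let $\mathcal A$ be the event that no occurring old mark has an outage meeting $(t_0,\infty)$. By Lemma 3(d), the probabilities of these marks sum to $o(1)$. Hence $\mathbb P(\mathcal A)\to1$.

*An unseen outage.* Let $w=|\omega_{t_0,t_0}|=O(t_0)$. The marks $(0,t_0,t_0)$ and $(-w,N+w,N-v)$ have adjacent words, and their outages are $(0,t_0]$ and $(v,N]$. Let $\mathcal B$ be the event that both occur and that no other occurring mark with $u\le0$ has an outage meeting $(t_0,\infty)$.

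By Lemma 3(a), conditioning on the two marks does not raise the probability of any other mark. So (9) and (10) give
$$\mathbb P(\mathcal B)\ge e^{-K(N,N-v)-o(n)}.$$

The event $\mathcal B$ depends only on $(F_t)_{t\le0}$. By Lemma 3(a), it excludes all old marks with $u>0$. On $\mathcal B$, the outage times in $[1,N]$ are therefore exactly those of the occurring new marks together with $(0,t_0]\cup(v,N]$. On $\mathcal A$, the outage times in $(t_0,v]$ are exactly those of the occurring new marks. For every message $w'$ and every $y^N$, it follows that
$$\mathbb P(W=w',Y^N=y^N\,|\,\mathcal B)\ge2^{-t_0}4^{-(N-v)}\,\mathbb P(W=w',Y^v=y^v,\mathcal A).\tag{12}$$

*Counting outputs.* By (11), there is $\gamma=o(n)$ with $\gamma\to\infty$ such that, with probability tending to one, $\mu(\tilde F^t,Z^t)\le e^{-tH+\gamma}$ for $t=v$ and $t=N$. Let $\mathcal D$ be the set of $y^N$ on which $T\le N$ and, with $\hat w$ the decision on $y^N$,
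$$\mathbb P(Y^t=y^t|W=\hat w)\le e^{-tH+\gamma}\quad(t=v,N),\qquad\mathbb P(Y^v=y^v,\mathcal A)\ge4^{-v}e^{-\gamma}.$$
The last condition fails with probability at most $\mathbb P(\mathcal A^c)+e^{-\gamma}$. Markov's inequality gives $\mathbb P\{T\le N\}\ge\epsilon/(1+\epsilon)$. So the probability that $Y^N\in\mathcal D$ and the decision is correct stays bounded away from zero. Each $y^N\in\mathcal D$ contributes at most $e^{-k-NH+\gamma}$ to it. Hence
$$|\mathcal D|\ge e^{k+NH-o(n)}.$$

For $y^N\in\mathcal D$ we also have
$$\mathbb P(W=\hat w,Y^v=y^v)\le4^{-v}e^{vC-k+\gamma}\le4^{-v}e^{-\epsilon nR+o(n)}.$$
Thus $\mathbb P(W\ne\hat w,Y^v=y^v,\mathcal A)\ge4^{-v}e^{-\gamma}/2$ for large $n$. Summing (12) over $y^N\in\mathcal D$ and $w'\ne\hat w$ gives
$$P_e\ge\mathbb P(\mathcal B)\,|\mathcal D|\,4^{-N}e^{-o(n)}\ge\exp\{k-NC-K(N,N-v)-o(n)\}.$$
Let $n\to\infty$ and then $\epsilon\to0$. Since $\psi$ is continuous, $E\le C-R+\psi(1-r)$.

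### C. The Lower Bound

We apply Theorem 2 with $T=n$ and $\tau=\lceil rn\rceil$. The inputs are fair bits up to time $\tau$. On $\Delta=(\tau,n]$ the transmitter confirms with zeros and denies with ones. By (11), $\underline I=rC=R$.

Let $\bar Z_\Delta$ be the complement of the realized noise on $\Delta$. Let $\Xi=\mu(\bar Z_\Delta\,|\,\tilde F^n)$ be the conditional probability of that noise string given the flags. Summing over the rival's first $\tau$ inputs gives
$$\Lambda\le2^{-\tau}\,2^{-n}\,\Xi.\tag{13}$$
We bound $\Xi$ by a fractional moment, in the manner of Gallager's random coding bound [19]. Put $\beta=|\Delta|/n$ and $d=d(\beta)$.

**Lemma 4.** *Suppose that $\sigma>0$ satisfies*
$$\sigma(d+\log2)\le\min\{c,\tfrac12\log2\},\qquad\eta^{\sigma/2}\le\min\{e^{-c},\tfrac12\}.\tag{14}$$
*Then $\mathbb E\big[(2^{|\Delta|}e^{n\psi(\beta)}\,\Xi)^{\sigma/2}\big]$ is at most a finite constant that does not depend on $n$.*

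*Proof.* The flags $\tilde F_t$ are i.i.d. fair bits. Given $\tilde F^n$, the bits of $F$ are independent. They are fair at positions $t\le0$, and they equal $\tilde F_t$ with probability $1-\eta$ for $1\le t\le n$. Let $p(m)$ be the conditional probability that $m$ occurs. For a set $\mathcal T$ of marks with disjoint words, let $p(\mathcal T)=\prod_{m\in\mathcal T}p(m)$. The factors are independent random variables.

*Step 1: decomposition.* To compute $\Xi$, draw a copy of the state process from its conditional law given $\tilde F^n$. Split according to the set $\mathcal T$ of old marks that occur in the copy and whose outages meet $\Delta$. This set is finite almost surely. Let $U=U(\mathcal T)$ be the part of $\Delta$ that it leaves uncovered.

The string $\bar Z$ has probability $2^{-|\Delta\setminus U|}$ on $\Delta\setminus U$. On $U$ its probability is at most $\eta^{|U|/2}$, unless $Z$ has at least $|U|/5$ ones there or new marks of the copy cover a tenth of $U$. By Lemma 3(a),
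$$\Xi\le\sum_{\mathcal T}p(\mathcal T)\,2^{-|\Delta\setminus U|}\,g(U),\tag{15}$$
where
$$g(U)=\eta^{|U|/2}+1\Big\{\sum_{t\in U}Z_t\ge|U|/5\Big\}+\sum_{\mathcal T'\in\mathcal C(U),\ \text{all new}}p(\mathcal T').$$

*Step 2: new marks.* Note that $\sigma<1/2$. Each letter of a word at a position in $[1,n]$ contributes to $\mathbb E[p(m)^\sigma]$ the factor
$$\tfrac12\big((1-\eta)^\sigma+\eta^\sigma\big)\le2^{-1/2}.$$
The map $x\mapsto x^\sigma$ is subadditive. So (14) and Lemma 3(b),(c) give $\mathbb E[g(U)^\sigma]\le4e^{-c|U|}$, and therefore
$$\mathbb E\big[(e^{(d+\log2)|U|}g(U))^\sigma\big]\le4.\tag{16}$$

*Step 3: old marks.* Let $m=(u,\ell,b)$ be old, with $O_m\cap\Delta=(s,s']$ nonempty. Exactly $u^+=\max\{u,0\}$ of its letters lie in $[1,n]$. Using (10), (14) and $\alpha\le d$,
$$\mathbb E[p(m)^\sigma]\le2^{-\sigma(|\omega_m|-u^+)}\,2^{-u^+/2}\le e^{-\sigma(K(\ell,b)+\alpha u^+)}\,2^{-\sigma\sqrt\ell}.$$
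We have $\ell+u^+\ge s'$, $b\ge s'-s$ and $1-s/s'\le\beta$. By (9) and the monotonicity of $K$ and $d(\cdot)$,
$$K(\ell,b)+\alpha u^+\ge K(\ell+u^+,b)\ge K(s',s'-s)\ge(s'-s)\,d.$$
Multiplying over $m\in\mathcal T$ gives
$$\mathbb E\big[(e^{d|\Delta\setminus U|}p(\mathcal T))^\sigma\big]\le\prod_{m\in\mathcal T}2^{-\sigma\sqrt\ell}.\tag{17}$$

*Step 4: summation.* Multiply (15) by $2^{|\Delta|}e^{d|\Delta|}$, and note that $d|\Delta|=n\psi(\beta)$. Each term is then the product of the two variables whose moments appear in (16) and (17). By subadditivity and the Cauchy–Schwarz inequality, the required moment is at most
$$2\sum_{\mathcal T}\prod_{m\in\mathcal T}2^{-\sigma\sqrt\ell/2}\le2\exp\Big\{\sum_m2^{-\sigma\sqrt\ell/2}\Big\}.$$
The last sum runs over the marks in Lemma 3(d), so it is finite. ∎

We now fix $\eta$. If $d(\cdot)$ is bounded, choose $\sigma$ for $\sup d(\cdot)$ and then choose $\eta>0$ small enough. This one positive channel satisfies (14) at every rate. If $d(\cdot)$ is unbounded, take $\eta=0$. Then, at each rate, a $\sigma$ chosen for $d((1-r)/2)$ satisfies (14) for all large $n$.

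By Lemma 4 and Markov's inequality, $\Xi\le n\,2^{-|\Delta|}e^{-n\psi(\beta)}$ with probability tending to one. Combining this with (11) and (13),
$$\underline J\ge\log4-H+\psi(1-r)=C+\psi(1-r).$$
Theorem 2 now gives $E(R)\ge C-R+\psi(1-r)$. ∎

## Conclusion

The variable-length feedback exponent of a recoverable channel with hidden states is given exactly by (5), whatever the state dynamics. When the channel is also stationary, the excess of the exponent over $C-R$ is a quasi-concave function of $1-R/C$, and every nonzero quasi-concave function occurs. The exact exponent of channels that are not recoverable is not determined here.

## Appendix A: Proof of the Bound in Theorem 1

Consider codes with $k=\log M\to\infty$ and $P_e\to0$.

First let the state law $\theta$ be ergodic. Suppose that $\mathbb E[T]/k\to a<\infty$ along a subsequence. Fix $\epsilon>0$ and an integer $L$. Divide the first $N=L\ell$ slots into frames of length $\ell=\lceil\epsilon k\rceil$.

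Run the given code. In every frame that starts after $T$, send an independent message $W_\nu$ with a block code of rate $C_\theta-o(1)$ and error probability $o(1)$, as provided by (4). By stationarity, $W_\nu$ is recovered with probability at least $\mathbb P\{T\le(\nu-1)\ell\}-o(1)$.

Fano's inequality, the independence of the messages and Massey's inequality $I(W,W_1^L;Y^N)\le I(X^N\to Y^N)$ [20] give
$$k\,\mathbb P\{T\le N\}+C_\theta\,\ell\sum_{\nu=1}^L\mathbb P\{T\le(\nu-1)\ell\}\le NC_\theta+o(k).$$
We have $\ell\sum_\nu1\{T>(\nu-1)\ell\}\le T+\ell$ and $\mathbb P\{T>N\}\le\mathbb E[T]/N$. Therefore
$$1-a/(L\epsilon)\le C_\theta(a+\epsilon).$$
Let $L\to\infty$ and then $\epsilon\to0$. This proves $\liminf\mathbb E[T]/k\ge1/C_\theta$.

For a general stationary law, pass to a subsequence that attains $\liminf\mathbb E[T]/k$. Pass to a further subsequence along which the conditional error probability given $\Theta$ tends to zero almost surely. The ergodic case and Fatou's lemma give $\liminf\mathbb E[T]/k\ge\mathbb E[1/C_\Theta]$. ∎

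## Appendix B: Proof of Lemma 2

Since $C>0$, we have $C_\Theta>0$ almost surely. There are countably many fixed-length feedback codes, and the error probability of each is a function of $\Theta$. Choose a small $\delta>0$ that is not an atom of any of these random variables.

Call a code with $M_0$ messages *suitable* for $\theta$ if $\log M_0\ge1/\delta$, its rate is at least $(1-\delta)C_\theta$, and its error probability under $\theta$ is below $\delta$. By (4), almost every $\theta$ has a suitable code. Select $L$ codes with $\log M_0\ge1/\delta$ such that one of them is suitable with probability at least $1-\epsilon$. Order them so that their rates satisfy $R_1\ge\dots\ge R_L$.

Let $A_\nu$ be the event that some selected code is suitable and that $\nu$ is the first index whose code has error probability below $\delta$. On $A_\nu$ we have $R_\nu\ge(1-\delta)C_\Theta$. Put $a_\nu=1/((1-4\delta)R_\nu)$. For small $\delta$, this gives $\sum_\nu\mathbb P(A_\nu)a_\nu\le(1+\epsilon)/C$.

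The scheme starts with $\lceil\sqrt k\rceil$ i.i.d. uniform inputs known to both terminals. Given $\Theta$, the resulting input–output process is ergodic. Its sliding-block frequencies therefore estimate the channel law on blocks of any fixed length consistently, and hence also the $L$ error probabilities. On $A_\nu$ the terminals thus select $\nu$ with probability tending to one. If no index passes the test, they use $\nu=1$.

The selected code, of length $\ell$ and with $M_0$ messages, serves as an inner code. Add an independent uniform symbol, known at both ends, to each inner message modulo $M_0$. Send the blocks in $\ell$ equal runs separated by single idle slots, as in [11] and [19, Section 9.8]. Every starting residue modulo $\ell$ is then used equally often.

By the ergodic theorem for the $\ell$-th power of the shift, the fraction of erroneous blocks in each run converges. The average of the $\ell$ limits is the error probability of the inner code under $\Theta$. On $A_\nu$ this is below $\delta$.

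An outer Gilbert–Varshamov code of relative distance $2\delta$ corrects these errors. Its relative rate is at least $1-2\delta-\log2/\log M_0\ge1-3\delta$. For large $k$ the whole transmission fits in $\lceil a_\nu k\rceil$ slots, and we pad it to that length. ∎

## Appendix C: Proof of Proposition 1

The channel is recoverable: wait for a number of slots linear in $k$, and then use a good block code for the BSC.

Let $h=\log2-C$, and let $\mu$ be the law of the additive noise $Z$. Only finitely many slots are in the initial state, so $\mu$ is absolutely continuous with respect to the i.i.d. Bernoulli$(p)$ law. Hence $-t^{-1}\log\mu(Z^t)\to h$ almost surely.

*Lower bound.* Use the two-phase law of Section VI-C with $r=R/C$. Then $\underline I=R$ and $\Lambda\le2^{-\tau}\mu(\bar Z_\Delta)$. Split $\mu(\bar Z_\Delta)$ according to the last slot $v\le n$ spent in the initial state. By the law of large numbers, with probability tending to one and uniformly in $v$:

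- the terms with $v\le\tau$ contribute at most $e^{-(n-\tau)(h+C_1)+o(n)}$;
- a term with $v>\tau$ contributes at most $e^{-\alpha v-(v-\tau)\log2-(n-v)(h+C_1)+o(n)}$.

The last exponent is affine in $v$, so it is largest at an endpoint. Therefore
$$\underline J\ge\min\{R+(1-r)C_1,\ \alpha+C\},$$
and Theorem 2 gives the lower bound.

*Upper bound.* Take codes achieving $(R,E)$. Conditioning on the initial period and its outputs leaves a VLC for the BSC. As in Lemma 1, some realization has error probability at most $nP_e$ and mean length at most $n+o(n)$. So (1) gives $E\le C_1(1-R/C)$.

Next let $N=\lceil(1+\epsilon)n\rceil$. The count in Section VI-B shows that at least $Me^{Nh-o(n)}$ sequences $y^N$ have $T\le N$. With probability at least $e^{-\alpha N}$, the channel stays in its initial state for $N$ slots. The outputs are then uniform and independent of $W$. Thus
$$P_e\ge(1-1/M)\,e^{-\alpha N}\,2^{-N}\,Me^{Nh-o(n)}.$$
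Letting $n\to\infty$ and then $\epsilon\to0$ gives $E\le\alpha+C-R$. ∎
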